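\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\tol}{\epsilon_{\mathrm{tol}}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\uns}{\mathrm{uns}}
\newcommand{\conv}{\operatorname{conv}}

\title{Limits of Fair Trajectory Planning for Online Aerial FL: A Free-Flight Approximability Threshold at Latent Dimension Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the online aerial federated learning (FL) framework of Pervej \emph{et al.}, a vehicle plans its trajectory to maximize the sum of the logarithms of the data it collects from $C$ classes over $T$ rounds. The class distribution is a softmax of $K$ latent signals, and a stabilizer $\tol$ is added inside each logarithm. We ask how close to optimal an efficient planner can be. Suppose that the minimum hop distance restricts no schedule (\emph{free flight}), that $\tol\in(0,1]$ is fixed, and that $T\le\rho C$ for a fixed $\rho\ge5$. We prove that, unless $\mathrm{P}=\mathrm{NP}$, a polynomial-time approximation scheme exists if and only if $K\le3$. For $K\le3$ and free flight over any horizon, we give a quasi-polynomial scheme, provided the logits and $1/\tol$ are polynomially bounded and visits are capped in at most polylogarithmically many windows. Two further lower bounds explain the first two assumptions. With a zero or exponentially small stabilizer, $K=3$ is already hard to approximate. With a binding hop distance and a small stabilizer, even $K=2$ forces the loss of a power of $1/\tol$ in the geometric mean.
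\end{abstract}

\section{Introduction}
\noindent
An aerial connected vehicle (ACV) that takes part in federated learning (FL) trains on what it senses, so its flight plan determines its dataset. When the classes come and go over time, the ACV must decide which class to visit in each round without neglecting any of them.

Pervej \emph{et al.} \cite{pervej} formulate this decision as the first stage of their online aerial FL method. Their formulation has two distinctive parts. The class distribution is a softmax of a few latent signals, and the objective is logarithmic in the amount collected from each class. They solve it approximately through a sequence of mixed-integer convex programs, with no bound on the running time or on the optimality gap. This paper determines when that planner can be replaced by one that is both efficient and nearly optimal. The answer depends sharply on the number $K$ of latent signals.

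\subsection{State-of-the-Art Fair Allocation Solutions}
\noindent
Without its movement constraints, the problem is one of maximizing Nash social welfare, with classes as agents and rounds as goods. For arbitrary additive values, the geometric mean can be approximated within a constant factor \cite{cole}, for instance $1.45$ \cite{barman}. The general problem is APX-hard \cite{lee,garg}, while identical values admit a polynomial-time approximation scheme (PTAS) \cite{nguyen}. These hardness results do not bound the latent dimension.

Dimension thresholds are known for other problems. Makespan scheduling is APX-hard when the processing times have small constant rank \cite{bhaskara,chen}. In a softmax model, however, it is the \emph{logarithms} of the values that have low rank. The closest precedent is covering points by halfspaces, which is APX-hard in $\mathbb{R}^4$ \cite{chan} and has a quasi-polynomial scheme in $\mathbb{R}^3$, even with weights \cite{mustafa}. In a cover, one halfspace serves all its points at once. A round serves only one class, so many rounds may have to be divided between the two sides of any separator.

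\subsection{Research Gaps and Our Contributions}
\noindent
To our knowledge, neither an approximation scheme nor a hardness result was known for the model of \cite{pervej} at any fixed $K\ge1$. We measure error additively in the objective per class. We say that an instance has \emph{free flight} if every cluster has radius at least the minimum hop distance. Our contributions are as follows, where the lower bounds assume $\mathrm{P}\ne\mathrm{NP}$.
\begin{enumerate}
\item For $K=4$, every polynomial-time planner has error above an absolute constant, even with free flight and $T\le5C$. The same holds for $K=3$ if the stabilizer $\tol$ is zero or exponentially small (Theorem~\ref{thm:four}).
\item Without free flight, the error is $\Omega(\log(1/\tol))$ for small $\tol$, already at $K=2$ and $T\le5C$. Up to a constant factor, this is the error of never sensing at all (Theorem~\ref{thm:hop}).
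\item For $K\le3$ with free flight, we give a PTAS when $\tol>0$ is fixed and $T=O(C)$. For any horizon, we give a quasi-polynomial scheme when the logits and $1/\tol$ are polynomially bounded and there are at most polylogarithmically many capped windows (Theorem~\ref{thm:three}). Dimension four is therefore the exact threshold for free flight with a fixed stabilizer and a linear horizon.
\end{enumerate}

Several ingredients are borrowed. A large good that acts as a Boolean switch appears in \cite{chakrabarty,garg}, and the layout on two lines follows the spirit of \cite{chan}. The reduction behind Theorem~\ref{thm:hop} is of the interval-selection type \cite{spieksma}. Recursion on guessed separators comes from \cite{adamaszek,mustafa}, and splitting into bounded pieces from \cite{lt2}. The main new tool is Lemma~\ref{lem:pool}, which plays the role of Arora's portals \cite{arora}. It shows that the assignments passing through a polytope with few vertices use only a few kinds of interchangeable rounds.

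\section{System Model}
\subsection{Data Distribution Model}
\noindent
The ACVs in \cite{pervej} plan independently, so we consider one of them. There are $C$ classes and $T$ rounds. Class $c$ has a vector $\m_c\in\mathbb{Q}^K$, its row of the class-to-basis matrix. Round $t$ has a vector $\z_t\in\mathbb{Q}^K$, the value of the basis functions. Both are part of the input. The class distribution is
\begin{equation}
\psi_c^t=\frac{e^{\langle\m_c,\z_t\rangle}}{Z_t},\qquad Z_t=\sum\nolimits_{c'}e^{\langle\m_{c'},\z_t\rangle}.
\end{equation}
Logarithms are natural. We write $R=\max_{c,t}\log(1/\psi_c^t)$, which is polynomially bounded whenever the logits are. Padding with zeros raises $K$ without changing the instance.

\subsection{Trajectory Optimization}
\noindent
Class $c$ occupies a closed disk $\mathcal{K}_c$ in the plane, and we take these disks to be pairwise disjoint. The ACV chooses waypoints $\mathbf{q}^t$, and $\mathbb{I}_c^t$ indicates that $\mathbf{q}^t\in\mathcal{K}_c$. For $\tol\in[0,1]$, the problem of \cite{pervej}, divided by $C$, is
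\begin{align}
\text{maximize}\quad &F=\frac1C\sum\nolimits_c\log\Big(\tol+\sum\nolimits_t\mathbb{I}_c^t\psi_c^t\Big)\label{eq:obj}\\
\text{subject to}\quad &\sum\nolimits_{t\in\mathcal{W}}\mathbb{I}_c^t\le I_{c,\mathcal{W}}\quad\forall c,\ \forall\mathcal{W},\label{eq:cap}\\
&\Vert\mathbf{q}^{t+1}-\mathbf{q}^t\Vert\ge\dmin\quad\forall t.\label{eq:hop}
\end{align}
Here $\mathcal{W}$ ranges over at most $T/C$ intervals of rounds, called windows. The \emph{caps} \eqref{eq:cap} and the \emph{hop constraint} \eqref{eq:hop} are $\mathrm{C}_5$ and $\mathrm{C}_6$ in \cite{pervej}. The other constraints there encode the indicators.

Two rounds have the same \emph{color} if they lie in the same windows. The number $W$ of colors is at most one more than twice the number of windows, so $W=1$ without caps. A \emph{schedule} is a set of pairs $(c,t)$ that uses each round at most once. The \emph{utility} $u_c$ of a class is the total value of its pairs.

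Let $F^*$ be the optimum. A planner has \emph{error} $\varepsilon$ if it always returns a feasible trajectory with $F\ge F^*-\varepsilon$. Equivalently, it approximates the geometric mean of $\tol+u_c$ within a factor $e^{\varepsilon}$. A PTAS achieves every fixed error $\varepsilon>0$ in polynomial time.

\begin{Definition}[Free flight]
An instance has free flight if every disk has radius at least $\dmin$.
\end{Definition}

With free flight, every schedule can be flown. One endpoint of any diameter of the next disk is at least $\dmin$ from the current waypoint, and an idle round can be spent far from all disks.

\section{Lower Bounds for Trajectory Planning}
\subsection{Proposed Hard Instance}
\noindent
For a formula $\varphi$, let $\uns(\varphi)$ be the least number of clauses that an assignment leaves unsatisfied. We use the following result of Berman and Karpinski \cite{berman}. There is a constant $\gamma_0\in(0,1)$ for which it is NP-hard to estimate $\uns(\varphi)$ within $\gamma_0p$, where $\varphi$ has $p$ clauses, each clause has at most two literals, and each variable occurs at most three times.

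We delete tautologies and repeated literals within a clause. We also repeatedly delete variables that occur with only one sign, together with their clauses. This preserves $\uns(\varphi)$ and does not increase $p$. Hence we may assume that every literal occurs once or twice, that there are at most $p$ variables, and that $p$ is large.

\subsubsection{Layout}
Using fresh variables for each clause, replace $(\ell\vee\ell')$ by $(\ell\vee y),(\bar y\vee\ell')$, and replace $(\ell)$ by $(\ell\vee y),(\bar y\vee y'),(\bar y\vee\bar y')$. This also preserves $\uns(\varphi)$, and it leaves $n\le3p$ variables. View the literals as vertices and the clauses as edges. All degrees are at most two and every edge has an endpoint of degree one, so the components are paths.

Lay these paths on the integers $0,\dots,N$, leaving one position empty between paths and at both ends. Then $N\le4n$, and two literals are adjacent exactly when they form a clause. Each literal is a class. Add \emph{filler} classes until every position holds two classes. There are now $C_0=2(N+1)\le26p$ \emph{base classes}, and $x_c$ denotes the position of class $c$.

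Next, pair each literal with its negation and pair the fillers arbitrarily. Number the pairs $0,\dots,N$, and let $y_c$ be the number of the pair that contains $c$.

\subsubsection{Rounds}
The \emph{base rounds} and their ideal values are as follows. All other values are zero.
\begin{itemize}
\item For each $0\le i<N$, a \emph{gap round} is worth $1/4$ to each of the four classes with $x_c\in\{i,i+1\}$.
\item Each pair of literals has one \emph{pair round}, and each pair of fillers has two. A pair round is worth $1/2$ to both members.
\end{itemize}
For a stabilizer $\epsilon\ge0$, put $f(j)=\log(\epsilon+j/4)$ and
\begin{equation}
\alpha=f(3)-f(2),\qquad\Delta=2f(2)-f(1)-f(3).
\end{equation}
Both are positive. For $\epsilon\le1$, we have $\alpha\ge\log(7/6)>1/7$ and $\Delta\ge\log(36/35)\ge1/36$. A base round is \emph{wasted} unless it goes to a base class that values it.

\begin{Lemma}\label{lem:base}
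With the ideal values, every schedule that wastes $k$ rounds satisfies
\begin{equation}\label{eq:base}
\sum\nolimits_c\log(\epsilon+u_c)\le C_0f(2)+(N-2n-k)\alpha-\Delta\,\uns(\varphi).
\end{equation}
One schedule attains equality with $k=0$ for all $\epsilon\ge0$, and it gives every class utility at least $1/4$.
\end{Lemma}

\subsection{Hardness Analysis}
\begin{Theorem}\label{thm:four}
There is an absolute constant $\gamma>0$ with the following property. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time planner has error $\gamma$ on free-flight instances with no caps, $T\le5C$ and $R=O(C^2\log C)$, in either of these cases:
\begin{enumerate}
\item[(a)] $K=4$, and $\tol$ is any fixed rational in $[0,1]$;
\item[(b)] $K=3$, and $\tol=0$ or $\tol=2^{-C^3}$.
\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:four}, which also proves Lemma~\ref{lem:base}.
\end{proof}

Part (a) uses $\m_c=(x_c,x_c^2,y_c,y_c^2)$, so that a round can select classes by their position on either line. Without a stabilizer, rescaling the values of one class only shifts the objective. Part (b) uses this freedom to discard the direction $x_c^2+y_c^2$.

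\begin{Theorem}\label{thm:hop}
There are absolute constants $\gamma',\epsilon_0>0$ such that the following holds for every fixed rational $\tol\in(0,\epsilon_0]$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time planner has error $\gamma'\log(1/\tol)$ on instances with $K=2$, no caps and $T\le5C$, when free flight is not assumed.
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:hop}.
\end{proof}

\begin{Remark}
Both bounds are tight up to their constants. In the setting of Theorem~\ref{thm:four}, give each class a private good worth $\tol$ and apply \cite{barman}. This has error $\log1.45$ for every $K$. In the setting of Theorem~\ref{thm:hop}, concavity gives $F^*\le\log(\tol+5)$. An ACV that never senses thus has error $\log(1+5/\tol)$.
\end{Remark}

\section{Approximation Schemes in Dimension Three}
\subsection{Proposed Algorithm}\label{sec:alg}
\noindent
Let $K=3$ and $\tol>0$, and assume free flight. Fix a rational $\varepsilon\in(0,1]$ and put $\eta=\varepsilon/5$. We describe the algorithm for an arbitrary horizon here. The simpler one for $T=O(C)$ is in Appendix~\ref{app:three}.

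\subsubsection{Segments}
Compute rationals $\zeta_t\in[\log Z_t,\log Z_t+\eta]$, and define
\begin{equation}
s_t(\x)=1+\zeta_t-\langle\x,\z_t\rangle,\qquad v_c^t=e^{1-s_t(\m_c)}.
\end{equation}
Since $e^{-\eta}\psi_c^t\le v_c^t\le\psi_c^t$, optimizing with $v$ in place of $\psi$ costs at most $\eta$. We use $v$ from now on. Let $S=1+\max_{c,t}s_t(\m_c)\le R+3$ and
\begin{equation}
\Omega=\{\x\in\mathbb{R}^3:0\le s_t(\x)\le S\ \text{for all }t\}.
\end{equation}
As $1\le s_t(\m_c)\le S-1$, the convex set $\Omega$ contains a neighborhood of each $\m_c$. Fix a small rational tetrahedron in $\Omega$, with vertex set $V_0$.

Let $D=\lceil1+\log(T/(\eta\tol))\rceil\ge2$. A pair $(c,t)$ is \emph{relevant} if $s_t(\m_c)\le D$. Rounds with no relevant pair stay idle.

A \emph{frame} of a nonempty finite set $Q\subset\mathbb{R}^3$ is a simplex of maximum volume in the affine hull of $Q$, with vertices in $Q$. This is the barycentric spanner of \cite{awerbuch}. The barycentric coordinates of any point of $Q$ lie in $[-1,1]$, since otherwise exchanging that point for a vertex would increase the volume.

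Let $\mathbf{a}_t$ be the centroid of a frame of $\{\m_c:(c,t)\text{ is relevant}\}$. We represent a relevant pair $(c,t)$ by the segment $[\mathbf{a}_t,\m_c]$.

\subsubsection{Pools and Cuts}
\begin{Definition}[Pool]
A pool $(X,Y)$ consists of a set $X$ of classes and a nonempty set $Y$ of rounds of one color, such that $|s_t(\m_c)-s_{t'}(\m_c)|\le\eta$ for all $c\in X$ and $t,t'\in Y$. It covers the pairs in $X\times Y$.
\end{Definition}

\begin{Lemma}\label{lem:pool}
Given a finite rational set $V\subset\Omega$, one can compute in polynomial time a list $\mathcal{P}(V)$ of at most
\[
W|V|^4(\lceil\log_2S\rceil+1)^4(64D/\eta+1)^4
\]
pools that cover every relevant pair whose segment meets $\conv V$.
\end{Lemma}

A point \emph{sees} a facet of a polytope if it lies strictly on the outer side of that facet's plane. An \emph{$r$-cut} is a pair $(V,\mathcal{F})$, where $V$ consists of $V_0$ and at most $2r$ segment endpoints, and $\mathcal{F}$ is a set of facets of $\conv V$. A point is on \emph{side 1} if it sees a facet in $\mathcal{F}$, and on \emph{side 2} otherwise. Class $c$ takes the side of $\m_c$, and round $t$ takes the side of $\mathbf{a}_t$.

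\begin{Lemma}\label{lem:cut}
Let $E$ be any finite family of segments in $\mathbb{R}^3$, possibly degenerate or repeated, with positive weights $w$ and at most $\nu-4$ distinct endpoints. For any tetrahedron $V_0$ and integer $r\ge1$, there are an $r$-cut $(V,\mathcal{F})$ and a partition $E=E_0\cup E_1\cup E_2\cup E_\times$ such that:
\begin{enumerate}
\item every segment of $E_0$ meets $\conv V$;
\item for $i=1,2$, all endpoints in $E_i$ are on side $i$, and $w(E_i)\le\frac23w(E)$;
\item $w(E_\times)\le32\,w(E)\log\nu/\sqrt r$.
\end{enumerate}
\end{Lemma}
Both lemmas are proved in Appendix~\ref{app:lemmas}.

\subsubsection{Recursion}
Set $\nu=C+T+4$ and
\begin{equation}\label{eq:par}
H=\lceil3(D+\log(CT))\rceil,\quad r=\big\lceil(32HD\log\nu/\eta)^2\big\rceil.
\end{equation}
Rounds are \emph{deposited} into pools, and classes draw \emph{tickets} from pools. The pool $(X,Y)$ accepts rounds of $Y$ and issues tickets to classes of $X$. Its tickets have the color of $Y$ and are worth $\min_{t\in Y}v_c^t$ to class $c$. The \emph{balance} of a pool is the number of tickets minus the number of deposits.

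A call receives a set of classes, a set of rounds, a list $\mathcal{L}$ of pools, and required balances $\mathbf{b}\in\{-T,\dots,T\}^{\mathcal{L}}$. The root has depth zero, all classes, all remaining rounds, and an empty list.
\begin{itemize}
\item \emph{At depth less than $H$}, try every $r$-cut $(V,\mathcal{F})$. Append fresh copies of the pools $\mathcal{P}(V)$ to $\mathcal{L}$, with required balance zero. Split the classes and rounds by side. Try every way to write the balance vector as a sum of two integer vectors with entries in $[-T,T]$, and recurse on both sides. Return the best total.
\item \emph{At depth $H$}, deposit each round into at most one pool. Let each class draw at most $T$ tickets, whose colors respect its caps. Maximize the sum over classes of $\log(\tol+\text{ticket value})$, subject to the required balances. This is done by processing the classes and rounds one at a time, with the current balances in $\{-T,\dots,T\}^{\mathcal{L}}$ as the state. An infeasible call returns $-\infty$.
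\end{itemize}
Finally, match the tickets of each pool arbitrarily to its deposited rounds.

\subsection{Approximation Analysis}
\begin{Theorem}\label{thm:three}
Consider free-flight instances with $K\le3$ and $\tol\in(0,1]$, with or without caps.
\begin{enumerate}
\item[(a)] For fixed $\tol$ and fixed $\rho\ge1$, instances with $T\le\rho C$ have a PTAS.
\item[(b)] For any horizon, the algorithm above has error $\varepsilon$. Its running time is $2^{W(L/\varepsilon)^{O(1)}}$ times a polynomial in the input length, where $L=\log(2CT(R+2)/\tol)$.
\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:three}.
\end{proof}

For fixed $\varepsilon$, the time in part (b) is quasi-polynomial when $R$ and $1/\tol$ are polynomial in $CT$ and $W$ is polylogarithmic. Theorems~\ref{thm:four}(a) and \ref{thm:three}(a) together give the threshold.

\begin{Corollary}
Fix $K$, a rational $\tol\in(0,1]$ and $\rho\ge5$. If $\mathrm{P}\ne\mathrm{NP}$, free-flight instances with $T\le\rho C$ have a PTAS if and only if $K\le3$.
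\end{Corollary}

\begin{Remark}
The stabilizer is introduced in \cite{pervej} for numerical reasons. At $K=3$, it also changes the complexity of the problem: Theorem~\ref{thm:three}(a) gives a PTAS with it, and Theorem~\ref{thm:four}(b) rules one out without it.
\end{Remark}

\subsection{Limitations and Future Works}
\noindent
Our results concern the planning stage of \cite{pervej} and do not address its convergence bound. They are worst-case statements for a growing number of classes. The simulations in \cite{pervej} use $K=4$ and $T/C=10$, but with ten classes and slowly varying sinusoids, whereas our hard instances choose $\z_t$ freely. The constants $\gamma$, $\gamma'$ and $\epsilon_0$ are very small, and the schemes are too slow for onboard use. Three questions remain open: a PTAS for $K\le3$ over arbitrary horizons, the case $K\le2$ with $\tol=0$, and the case $K=1$ without free flight.

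\section{Conclusions}
\noindent
With free flight, a fixed stabilizer and a linear horizon, the planner of \cite{pervej} can be replaced by an efficient and nearly optimal one when the class drift has at most three latent signals. With four signals this is impossible unless $\mathrm{P}=\mathrm{NP}$. Hardness appears at three signals if the stabilizer is removed, and at two if the stabilizer is small and the hop distance binds.

\onecolumn
\section*{Supplementary Materials}
\appendices

\section{Proofs of Lemma \ref{lem:base} and Theorem \ref{thm:four}}\label{app:four}
\begin{proof}[Proof of Lemma~\ref{lem:base}]
Measure utility in units of $1/4$, so that class $c$ has an integer number $j_c=4u_c$ of units. The rounds carry $N+2n+2(C_0-2n)$ units in total, and each carries at least one. Hence
\[
\sum\nolimits_c(j_c-2)\le N-2n-k.
\]
Declare a literal true if it receives its pair round. If that round is wasted, set the variable arbitrarily. Let $q\ge\uns(\varphi)$ be the number of unsatisfied clauses.

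The $n$ false literals gain units only from gap rounds. Each of them values two gap rounds, and two of them share a gap round exactly when they form an unsatisfied clause. Therefore $\sum_{c\text{ false}}(j_c-2)\le-q$.

By concavity, every integer $j\ge0$ satisfies both
\[
f(j)\le f(2)+(j-2)(\alpha+\Delta)\qquad\text{and}\qquad f(j)\le f(2)+(j-2)\alpha.
\]
The first is an equality for $j\in\{1,2\}$, and the second for $j\in\{2,3\}$. Apply the first to the false literals and the second to all other classes. Summing gives \eqref{eq:base}.

For equality, take an optimal assignment. Give one pair round to every true literal and every filler. Give each false literal the gap round on its right, and also the one on its left unless another false literal has taken it. Give each remaining gap round $\{i,i+1\}$ to a filler at position $i$. Nothing is wasted. The false literals have one or two units each and $2n-\uns(\varphi)$ in total, and all other classes have two or three. Thus every inequality above is tight.
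\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Put $\gamma=\gamma_0/6000$. In both parts, $C$ and $T$ refer to the final instance. Choose an integer $\lambda=O(\log C)$ such that $\xi=Ce^{-\lambda}$ satisfies $8(T+1)\xi\le\gamma$.

\emph{Perturbation.} Suppose that an ideal table of values has a schedule that gives each class at least $1/4$ and is optimal for all stabilizers in $[\epsilon,\epsilon+1/8]$. Change every value by at most $\xi$, and give each class its own stabilizer in $[\epsilon,\epsilon+\xi]$. We claim that $F^*$ changes by at most $\gamma$.

Every schedule now scores at most its ideal score with stabilizer $\epsilon+(T+1)\xi$. That score is maximized by the given schedule, so it is at most $F^*+4(T+1)\xi$. Conversely, the given schedule still scores at least $F^*+\log(1-4T\xi)\ge F^*-8T\xi$. This proves the claim.

\emph{Part (a).} Use the base classes and rounds, so that $C=C_0$ and $T\le2C$. Let $\m_c=(x_c,x_c^2,y_c,y_c^2)$. Use $\z_t=\lambda(2i+1,-1,0,0)$ for the gap round $\{i,i+1\}$ and $\z_t=\lambda(0,0,2j,-1)$ for a round of pair $j$. Then $\langle\m_c,\z_t\rangle=\lambda(\tau_t-\pi_{c,t})$, where
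\[
(\tau_t,\pi_{c,t})=\big(i(i+1),\ (x_c-i)(x_c-i-1)\big)\quad\text{or}\quad\big(j^2,\ (y_c-j)^2\big),
\]
respectively. The integer $\pi_{c,t}$ is zero for the four or two classes that value the round, and it is at least one for all others. Every $\psi_c^t$ is therefore within $\xi$ of its ideal value. By Lemma~\ref{lem:base}, the perturbation claim applies with $\epsilon=\tol$.

\emph{Part (b).} Let $B=N^2+1$ and $\beta_c=(x_c^2+y_c^2)/2\in[0,B-1]$. Give each base class the vector
\[
\m_c=\big(x_c,\ y_c,\ (x_c^2-y_c^2)/2\big).
\]
Use $\z_t=\lambda(2i+1,0,-1)$ for gap rounds and $\z_t=\lambda(0,2j,1)$ for pair rounds. The logit of a base class in a base round is now $\lambda(\tau_t-\pi_{c,t}+\beta_c)$.

To control the normalization, add $C_0$ \emph{guard} classes with vectors
\[
(i,\,0,\,i^2-B)\quad\text{and}\quad(0,\,j,\,B-j^2),\qquad0\le i,j\le N.
\]
Give each guard seven \emph{private} rounds, with vector $2\lambda(2i,0,-1)$ or $2\lambda(0,2j,1)$, respectively. Then $C=2C_0$ and $T\le9C_0\le5C$.

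In a base round, the largest logit is $\lambda(\tau_t+B)$. In a gap round it is attained by $k_t=2$ guards, those of the first kind with indices $i$ and $i+1$. In a pair round it is attained by $k_t=1$ guard, that of the second kind with index $j$. All other logits are at least $\lambda$ smaller. With $\omega_c=2e^{\lambda(\beta_c-B)}$, a base class thus has
\[
\frac{\psi_c^t}{\omega_c}=\frac{e^{-\lambda\pi_{c,t}}}{2(k_t+\xi_t)}\qquad\text{for some }\xi_t\in[0,\xi].
\]
This is within $\xi$ of its ideal value.

In a private round, the logit of the owner exceeds all others by at least $2\lambda$. It exceeds that of base class $c$ by at least $2\lambda(B-\beta_c)$. Hence $\psi_c^t/\omega_c\le e^{-\lambda}$ in such a round.

Divide the values and the stabilizer of each base class by $\omega_c$, which shifts $F$ by a known constant. The resulting table is within $\xi$ of the following ideal one. Base classes have their ideal values, and value private rounds at zero. A guard values its own private rounds at one, other private rounds at zero, and base rounds at no more than one. All stabilizers are at most $\tol e^{\lambda B}$. This is at most $\xi$ for large $C$, since $\lambda B=O(C^2\log C)$.

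In the ideal table with stabilizer $\epsilon\le1$, a guard that takes $k$ base rounds scores at most $\log(\epsilon+7)+k/7$. Those rounds are wasted, which lowers the bound \eqref{eq:base} by $k\alpha\ge k/7$. So it is optimal to use the schedule of Lemma~\ref{lem:base} and to give each guard its private rounds. The perturbation claim applies with $\epsilon=0$.

\emph{Conclusion.} In both parts, $CF^*$ is within $\gamma C$ of a known constant minus $\Delta\,\uns(\varphi)$. Run a planner with error $\gamma$, and evaluate its objective and the constant to accuracy $\gamma$ per class. Since $C\le52p$, this estimates $\uns(\varphi)$ within
\[
3\gamma C/\Delta\le3\cdot52\cdot36\,\gamma p<\gamma_0p,
\]
which is NP-hard. All logits are $O(C^2\log C)$ in absolute value. Any disjoint disks of radius $\dmin$ complete the instance.
\end{proof}

\section{Proof of Theorem \ref{thm:hop}}\label{app:hop}
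\begin{proof}
Use the formula $\varphi$ before its clauses are replaced. Let classes $1,\dots,p$ be its clauses, and add a class $0$. Place all disks inside a disk of diameter less than $\dmin$. A schedule can then be flown exactly when it does not sense in two consecutive rounds.

Each variable has a literal $\ell$ that occurs exactly once. Give the variable four consecutive rounds, each with a \emph{target} class. In order, the targets are a clause containing $\bar\ell$, the clause containing $\ell$, the other clause containing $\bar\ell$, and class $0$. If $\bar\ell$ occurs once, its clause is used twice. Thus $C=p+1$ and $T\le4p$.

Let $\m_c=(c,c^2)$, and let $\z_t=\lambda(2j,-1)$ for a round with target $j$, where $\lambda=\lceil\log(CT/\tol)\rceil$. The logit of class $c$ is $\lambda(j^2-(c-j)^2)$. The target therefore has value at least $1/2$, and every other class has value at most $\tol/T$.

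Write $\Gamma=\log(1/\tol)$, $\sigma=p-\uns(\varphi)$ and $G=C(F+\Gamma)=\sum_c\log(1+u_c/\tol)$. Take an optimal assignment. For each variable, visit the second target if $\ell$ is true, and the first and third targets otherwise. This schedule can be flown and reaches $\sigma$ clauses, so $G^*\ge\sigma\Gamma-p$.

Conversely, take any schedule that can be flown. Set $\ell$ true exactly when the second round of its variable is used. Every clause that is visited as a target is then satisfied. Let $n_c$ count the visits to $c$ as a target, so that at most $\sigma+1$ classes have $n_c\ge1$. Since $u_c\le n_c+\tol$,
\[
G\le\sum\nolimits_c\log(2+n_c/\tol)\le(\sigma+1)\Gamma+\sum\nolimits_c(1+n_c)\le(\sigma+1)\Gamma+6p.
\]
A planner with error $\gamma'\Gamma$ therefore returns a value with $|G/\Gamma-\sigma|\le1+6p/\Gamma+2\gamma'p$. Take $\gamma'=\gamma_0/8$ and $\epsilon_0=e^{-24/\gamma_0}$. For $p\ge4/\gamma_0$, this bound is at most $3\gamma_0p/4$. Evaluating $G$ numerically then estimates $\uns(\varphi)$ within $\gamma_0p$, which is NP-hard.
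\end{proof}

\section{Proofs of Lemmas \ref{lem:pool} and \ref{lem:cut}}\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:pool}]
Let $(c,t)$ be relevant, and write $\m_c$ in the frame that defines $\mathbf{a}_t$. This frame has at most four vertices, and the coordinates lie in $[-1,1]$. Each affine function $s_{t'}$ is nonnegative at the vertices. Hence $s_{t'}(\m_c)$ is at most the sum of its values at the vertices, which is at most $4s_{t'}(\mathbf{a}_t)$. Also $s_t(\mathbf{a}_t)\le D$. Every point $\x\in[\mathbf{a}_t,\m_c]$ thus satisfies
\begin{equation}\label{eq:dom}
s_t(\x)\le D\qquad\text{and}\qquad s_{t'}(\m_c)\le4s_{t'}(\x)\quad\text{for all }t'.
\end{equation}

Let $\Theta=\{2^{-j}:0\le j\le\lceil\log_2S\rceil\}$. For every choice of $\mathbf{p}_1,\dots,\mathbf{p}_4\in V$ and $\hat\theta_1,\dots,\hat\theta_4\in\Theta$, define
\[
h(t')=\sum_{i=1}^4\hat\theta_is_{t'}(\mathbf{p}_i),\qquad X=\{c':s_{t'}(\m_{c'})\le4h(t')\text{ for all }t'\},\qquad Y=\{t':h(t')\le4D\}.
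\]
Then $0\le s_{t'}(\m_{c'})\le16D$ for all $(c',t')\in X\times Y$.

Suppose that the segment of $(c,t)$ contains a point $\x\in\conv V$. By Carath\'eodory's theorem, $\x$ is a convex combination $\sum_{i=1}^4\theta_i\mathbf{p}_i$ of points of $V$. Round each $\theta_i$ up to the nearest $\hat\theta_i\in\Theta$, so that $\theta_i\le\hat\theta_i\le2\theta_i+1/S$. Since $V\subset\Omega$,
\[
s_{t'}(\x)\le h(t')\le2s_{t'}(\x)+4\quad\text{for all }t'.
\]
Together with \eqref{eq:dom} and $D\ge2$, this gives $c\in X$ and $t\in Y$.

It remains to split each nonempty $X\times Y$ into pools. Take a frame of $\{\m_c:c\in X\}$. Group the rounds $t\in Y$ by their color and by the integers $\lfloor4s_t(\mathbf{w})/\eta\rfloor$, where $\mathbf{w}$ runs over the vertices of this frame. There are at most $W(64D/\eta+1)^4$ groups. For $t,t'$ in one group, the affine function $s_t-s_{t'}$ has absolute value at most $\eta/4$ at each vertex. Its absolute value is therefore at most $\eta$ at every $\m_c$ with $c\in X$. Each nonempty group thus forms a pool with $X$.
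\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
The case of empty $E$ is trivial. Otherwise we use the standard sampling argument for nets \cite{haussler}. At most $\nu^3$ open halfspaces are bounded by a plane spanned by three points among $V_0$ and the endpoints. Call such a halfspace \emph{heavy} if the segments with an endpoint in it weigh more than $4w(E)\log\nu/r$.

Sample $r$ segments independently, in proportion to their weights. A heavy halfspace contains no sampled endpoint with probability at most $\nu^{-4}$. So some sample has an endpoint in every heavy halfspace. Let $V$ consist of $V_0$ and the endpoints of that sample, and let $P=\conv V$. The outer halfspace of a facet of $P$ contains no point of $V$, so it is not heavy.

The polytope $P$ is three-dimensional and has at most $2|V|-4\le8r$ facets. Join two facets when they share an edge. The resulting graph is planar.

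The facets seen by a point $\x\notin P$ form a nonempty connected set. To see this, move the origin inside $P$. The graph is then the edge graph of the polar polytope, and the facets seen by $\x$ are the polar vertices $\mathbf{y}$ with $\langle\mathbf{y},\x\rangle>1$. From each of them, an increasing edge path leads to the face that maximizes $\langle\cdot,\x\rangle$, and the graph of that face is connected.

Let $E_0$ be the segments that meet $P$. For any other segment $e$, let $\mathrm{Vis}(e)$ be the set of facets seen by some point of $e$. Each such facet is seen by an endpoint of $e$. The set $\mathrm{Vis}(e)$ is also connected. Otherwise, split it into two nonempty parts with no edge between them. Each point of $e$ sees facets of exactly one part, and seeing a facet is an open condition. This would divide $e$ into two disjoint, nonempty, relatively open sets, which is impossible.

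Assign the weight of each $e\notin E_0$ to one facet of $\mathrm{Vis}(e)$. By the planar separator theorem \cite{lt1}, a planar graph with $k$ vertices and nonnegative vertex weights has a set of at most $\sqrt{8k}$ vertices whose removal leaves two mutually nonadjacent parts, each with at most $2/3$ of the total weight. We obtain a set $\mathcal{S}$ of at most $8\sqrt r$ facets and parts $\mathcal{F}_1,\mathcal{F}_2$. Take $\mathcal{F}=\mathcal{F}_1$.

Let $E_\times$ be the segments outside $E_0$ for which $\mathrm{Vis}(e)$ meets $\mathcal{S}$. Their weight is at most $8\sqrt r\cdot4w(E)\log\nu/r$, as required. Every remaining segment has $\mathrm{Vis}(e)\subseteq\mathcal{F}_i$ for one $i$, and we put it in $E_i$. Then $w(E_i)\le\frac23w(E)$. Both endpoints of such a segment see at least one facet, and they see only facets of $\mathcal{F}_i$. So both are on side $i$.
\end{proof}

\section{Proof of Theorem \ref{thm:three}}\label{app:three}
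\noindent
In both parts, each logarithmic term is evaluated to accuracy $\eta/2$, which costs at most $\eta$ in $F$. Replacing $\psi$ by $v$ costs another $\eta$. It therefore suffices to lose at most $3\eta$ against an optimal schedule for the values $v$. Note that deleting pairs from a schedule never violates a cap.

\begin{proof}[Proof of part (a)]
We use the values $v$ of Section~\ref{sec:alg}, but define relevance with the constant $D=\lceil1+\log(\rho/(\eta\tol))\rceil$.

\emph{Bounding the degrees.} The irrelevant pairs of a schedule have total value at most $Te^{1-D}\le C\eta\tol$. Since $\log(\tol+u)$ is $(1/\tol)$-Lipschitz, deleting them costs at most $\eta$. As $\sum_cv_c^t\le1$, each round is in at most $e^D$ relevant pairs. So there are at most $e^D\rho C$ relevant pairs.

Choose a constant $\theta\in(0,1)$ with $\theta\log(1+\rho/(\theta\tol))\le\eta$, and let $d=e^D\rho/\theta$. At most $\theta C$ classes are in more than $d$ relevant pairs. Their total utility is at most $\rho C$. By concavity, leaving them unserved costs at most $\theta\log(1+\rho/(\theta\tol))\le\eta$. Let $E^*$ be the relevant pairs of the remaining classes. Each class and each round is in at most $d$ pairs of $E^*$.

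\emph{Existence of small groups.} Let $E\subseteq E^*$ have $M\ge1$ pairs. In this part, take $\mathbf{a}_t$ to be $\m_c$ for some $(c,t)\in E^*$, so that $s_t\le D$ along every segment of round $t$. Take $V_0$ so close to the point $\m_{c_0}$ of one remaining class that $s_t(\m_{c_0})>D$ implies $s_t>D$ on $V_0$. Apply Lemma~\ref{lem:cut} with unit weights, $\nu=2M+4$ and $r=\lceil M^{2/3}\rceil$.

If the segment of $(c,t)$ meets $\conv V$, then $s_t\le D$ at some point of $V$. Thus $t$ is relevant to one of at most $2r+1$ remaining classes, and $|E_0|\le(2r+1)d^2$. It follows that $|E_0|+|E_\times|\le\kappa M^{3/4}$ for a constant $\kappa$ that depends only on $d$. Delete these pairs. The sets $E_1$ and $E_2$ share no class and no round, and each has at most $2M/3$ pairs.

Repeat until all groups have at most $k$ pairs. Charge the deletions of each step equally to the pairs of the set being split. Each pair is charged at most
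\[
\kappa k^{-1/4}\sum\nolimits_{j\ge0}(2/3)^{j/4}\le11\kappa k^{-1/4}.
\]
Choose the constant $k$ so that this is at most $\delta=\eta\tol/(4e^D\rho)\le1/2$. The groups then contain at least $M/2$ pairs. At most $\delta M$ pairs are deleted, and each shares a class or a round with at most two groups. By averaging, $E$ has a nonempty subset $E'$ of at most $k$ pairs that shares a class or a round with at most $4\delta|E'|$ other pairs of $E$.

\emph{Algorithm.} Start with $E=E^*$. Find such a subset $E'$ by exhaustive search, set it aside, and delete the other pairs that share a class or a round with it. Repeat on what remains of $E$. This takes polynomial time and deletes at most $4\delta|E^*|\le C\eta\tol$ pairs. Each has value at most one, so the cost is at most $\eta$. The subsets set aside share no class and no round, and each cap involves a single class. Each subset can therefore be optimized separately by enumeration. The total loss is at most $3\eta$.
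\end{proof}

\begin{proof}[Proof of part (b)]
\emph{Feasibility.} Each class and each round belongs to exactly one leaf of the returned recursion tree. A pool appears only below the call that creates it, and its total balance there is zero. Its tickets can thus be matched to its deposits. A class receives rounds with the colors of its tickets, so the caps hold. Each round is worth at least the ticket that it replaces.

\emph{Error.} Delete the irrelevant pairs of an optimal schedule. Each class loses at most $Te^{1-D}\le\eta\tol$, which costs at most $\eta$. Let $E$ be the remaining pairs and $u_c$ the remaining utilities. Give the pair $(c,t)$ the weight $v_c^t/u_c$. The total weight is at most $C$, and each weight is at least $e^{1-D}/T$.

Apply Lemma~\ref{lem:cut} to $E$ and use the resulting cut at the root. Assign each pair of $E_0$ to a pool of $\mathcal{P}(V)$ that covers it, as Lemma~\ref{lem:pool} allows. Discard $E_\times$, and continue with $E_i$ in child $i$. The classes and rounds of $E_i$ all belong to that child. At depth $H$, the remaining weight in any call is at most $(2/3)^HC\le e^{-D}/T$, so no pair remains.

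For each pair assigned to a pool, let its class draw a ticket from that pool and deposit its round there. Both lie below the call that created the pool. Hence every pool has total balance zero, and all partial balances lie in $[-T,T]$. This solution is among those over which the algorithm maximizes.

By \eqref{eq:par}, each level discards weight at most $\eta C/(HD)$, so the total discarded weight is at most $\eta C/D$. The function $g(u)=\log(1+u/\tol)$ is concave, with $g(0)=0$ and $g(T)\le D$. If a class loses weight $\theta$, its term therefore falls by
\[
g(u_c)-g((1-\theta)u_c)\le\theta g(u_c)\le\theta D.
\]
Discarding thus costs at most $\eta$ in $F$. Finally, each ticket is worth at least $e^{-\eta}$ times the pair that it represents, which costs at most $\eta$. The total loss is at most $3\eta$.

\emph{Running time.} The quantities $D$, $H$, $r$ and $\log S$ are all $(L/\varepsilon)^{O(1)}$. By Lemma~\ref{lem:pool}, every list has length $W(L/\varepsilon)^{O(1)}$. There are at most $\nu^{2r}2^{8r}$ cuts and at most $(2T+1)^{|\mathcal{L}|}$ balance vectors for a list $\mathcal{L}$. Each call therefore makes $2^{W(L/\varepsilon)^{O(1)}}$ recursive calls. A leaf takes $(2T+1)^{O(|\mathcal{L}|)}$ times polynomial time. Since the depth is $H$, the stated bound follows.
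\end{proof}

\end{document}
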